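# A SHORT PROOF OF FINITE CONVERGENCE FOR HAN'S EXACT PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han showed that his exact penalty method solves a strictly convex quadratic program in finitely many iterations from any starting point, provided that the program is feasible and the active constraint gradients are linearly independent at each feasible point. We give a short, self-contained proof for the same method under the same hypotheses.

AMS (MOS) Subject Classifications: 90C20, 90C25

Key Words: Quadratic programming, exact penalty function, finite termination

## SIGNIFICANCE AND EXPLANATION

Han's method needs no feasible starting point. As a result, its iterates can enter and leave the feasible region, and the equations that determine a search direction can be inconsistent. Much of the original convergence proof is devoted to these two effects. Here both are handled by one observation: an exact line-search leaves no further descent along its own direction, either at the next iterate or in the limit.

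## 1. INTRODUCTION

Let $M$ be a symmetric positive definite $n\times n$ matrix and $A$ an $m\times n$ matrix with rows $a_i^T$. The problem to be solved is

$$\min\ f(x):=\tfrac12x^TMx-c^Tx\qquad\text{s.t.}\quad Ax\le b. \tag{QP}$$

It is called *regular* if it is feasible and, at every feasible $x$, the vectors $a_i$ with $a_i^Tx=b_i$ are linearly independent. Han [1] proposed a gradient projection method whose line-search minimizes the exact penalty function [2]

$$P(x,\alpha):=f(x)+\alpha v(x),\qquad v(x):=\|(Ax-b)_+\|.$$

All norms are Euclidean. His main result [1, Theorem 4.14] is that the method solves a regular program in finitely many steps from any starting point. His is the only earlier proof known to us, and we simplify it in three ways.

First, the error bound that controls the penalty parameter follows from one application of the Cauchy–Schwarz inequality. This replaces the closed-cone and sequence arguments of [1, Lemmas 3.1, 3.2, 3.6].

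Second, inconsistent subproblems are excluded by applying the descent lemma at a limit point. This replaces the enlarged feasible region and the forcing-function estimate of [1, 4.7–4.11].

Third, we observe that deletions at feasible points eventually have no effect. Feasible and infeasible iterates then lead to the same contradiction, namely that a line-search has stopped too early. We need no count of entries into the feasible region [1, 4.4–4.6], no auxiliary penalty function [1, 4.12], and no proof that active sets do not recur [1, 4.13].

Some ingredients are retained from Han: the descent calculation [1, Theorem 3.9], the comparison with finitely many subproblem values [1, Theorem 4.3], and the growth of the index sets [1, Theorems 4.12, 4.13]. The limit-point reasoning is of the kind used by Zangwill [4], and the sign calculation for a deleted constraint is classical [3]. All of these are proved below where they are used.

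Section 2 recalls the method, Section 3 proves three lemmas, and Section 4 proves the theorem.

## 2. THE METHOD

Put $J_+(x)=\{i\mid a_i^Tx>b_i\}$ and $J(x)=\{i\mid a_i^Tx\ge b_i\}$. For $I\subseteq\{1,\dots,m\}$, let $A_I$ and $b_I$ consist of the rows indexed by $I$. Let $x^{(I)}$ be the unique minimizer of $f$ over the least-squares solutions of $A_Iy=b_I$ (over $R^n$ if $I$ is empty). The Lagrange conditions give an $m$-vector $u^{(I)}$, zero outside $I$ and fixed once for each $I$, such that

$$Mx^{(I)}-c+A^Tu^{(I)}=0,\qquad A_I^T(A_Ix^{(I)}-b_I)=0. \tag{2.1}$$

We call $I$ *consistent* if $A_Iy=b_I$ has a solution. In that case $A_Ix^{(I)}=b_I$.

The method starts from any $x\in R^n$ and any $\alpha>0$. With $J=J(x)$, an iteration runs as follows.

1. Begin with $I=J$. If $(x^{(I)},u^{(I)})$ is a Karush-Kuhn-Tucker pair of (QP), stop and return $x^{(I)}$. Otherwise, if $x^{(I)}=x^{(J)}$ and $u_j^{(I)}<0$ for some $j\in I\setminus J_+(x)$, delete from $I$ such an index with the least multiplier, and repeat both tests with the new $I$. When neither test applies, go to Step 2.

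2. If $x$ is feasible, $x\ne x^{(J)}$ and $P(x^{(I)},\alpha)>f(x^{(J)})$, reset $I=J$.

3. Put $d=x^{(I)}-x$. Multiply $\alpha$ by the least of $1,10,10^2,\dots$ that achieves
$$\alpha\|A_Id\|\ge\|u^{(I)}\|\,v(x). \tag{2.2}$$

4. Replace $x$ by the minimizer of $P(\cdot,\alpha)$ on the ray $\{x+\lambda d\mid\lambda\ge0\}$.

The test in Step 2 is stated in the form [1, (2.4)]. The minimizer in Step 4 exists and is unique because $P(\cdot,\alpha)$ is coercive and strictly convex. Since (QP) is convex, a point returned in Step 1 is its solution.

## 3. BASIC PROPERTIES

Call $I$ *admissible at $x$* if $J_+(x)\subseteq I\subseteq J(x)$. Equivalently, $a_i^Tx\ge b_i$ for $i\in I$ and $a_i^Tx\le b_i$ for $i\notin I$, which is a closed condition on $x$. The method always selects an admissible set. It will matter that the first two lemmas hold for *every* admissible set, selected or not.

For $I$ admissible at $x$, write

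$$d=x^{(I)}-x,\qquad r=A_Ix-b_I,\qquad s=A_Ix^{(I)}-b_I.$$

Admissibility and (2.1) give

$$r\ge0,\qquad \|r\|=v(x),\qquad A_Id=s-r,\qquad A_I^Ts=0, \tag{3.1}$$

$$\nabla f(x)^Td=-d^TMd-(u_I^{(I)})^TA_Id. \tag{3.2}$$

**Lemma 3.1:** If (QP) is feasible, there is a constant $C$ such that $v(x)\le C\|A_Id\|$ for all $x$ and all $I$ admissible at $x$.

**Proof:** Fix a feasible point $z$ and put $q=A_Iz-b_I\le0$. The vector $q-s=A_I(z-x^{(I)})$ is orthogonal to $s$, and $q^Tr\le0$. Hence

$$\|s\|^2=q^Ts\le q^T(s-r)\le\|q\|\,\|A_Id\|.$$

Thus $\|s\|\le C_I\|A_Id\|$, where $C_I=\|q\|/\|s\|$ if $s\neq0$ and $C_I=0$ otherwise. This number does not depend on $x$. Since $v(x)=\|r\|\le\|A_Id\|+\|s\|$, we may take $C=1+\max_IC_I$. ∎

For a feasible program, therefore, (2.2) holds whenever $\alpha\ge C\max_I\|u^{(I)}\|$. So Step 3 is well defined, and *$\alpha$ changes only finitely often*.

We say that $d$ is a *descent direction* at $x$ if $P(x+td,\alpha)<P(x,\alpha)$ for some $t>0$.

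**Lemma 3.2:** Let (QP) be feasible. If $x$ is infeasible, $I$ is admissible at $x$ and (2.2) holds, then $d=x^{(I)}-x$ is a descent direction at $x$.

**Proof:** Lemma 3.1 gives $d\ne0$. Since $v(x)>0$, the function $v$ is differentiable at $x$, with gradient $A_I^Tr/v(x)$. By (3.1), $r^TA_Id=-\|A_Id\|^2$. Hence (3.2) and (2.2) yield

$$\nabla_xP(x,\alpha)^Td\le-d^TMd+\|u^{(I)}\|\,\|A_Id\|-\alpha\frac{\|A_Id\|^2}{v(x)}\le-d^TMd<0.\qquad∎$$

**Lemma 3.3:** Let (QP) be regular. If $x$ is feasible and the method does not stop at $x$, then the direction it generates is a descent direction at $x$.

**Proof:** Let $I$ be the selected set. Since $A_Jx=b_J$, every subset of $J$ is consistent. Thus $A_Id=0$, and $\nabla f(x)^Td=-d^TMd$ by (3.2). It suffices to show that $d\neq0$ and $A_Jd\le0$, for then a short step along $d$ stays feasible and lowers $f$.

Suppose $I=J$, so that $A_Jd=0$. If $d=0$, then $x=x^{(J)}$ and Step 2 made no reset. Nothing was deleted in Step 1, so $u^{(J)}\ge0$. But then $(x^{(J)},u^{(J)})$ is a Karush-Kuhn-Tucker pair, and the method would have stopped.

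Suppose $I\ne J$. Let $j$ be the first index deleted, so that $u_j^{(J)}<0$, and put $K=J\setminus\{j\}$ and $e=x^{(K)}-x^{(J)}$. By (2.1),

$$Me=A^T(u^{(J)}-u^{(K)}).$$

The right side is a combination of the independent vectors $a_i$, $i\in J$, in which $a_j$ has the nonzero coefficient $u_j^{(J)}$. Hence $e\ne0$, so the deletions end there and $I=K$. Since $A_Ke=0$, we get

$$0<e^TMe=u_j^{(J)}a_j^Te.$$

Finally $a_j^Tx=b_j=a_j^Tx^{(J)}$, so $a_j^Td=a_j^Te<0$. Thus $d\neq0$ and $A_Jd\le0$. ∎

## 4. FINITE CONVERGENCE

**Theorem 4.1** (Han [1, Theorem 4.14])**:** Let $M$ be symmetric positive definite and let (QP) be regular. For every starting point and every initial $\alpha>0$, the method stops after finitely many iterations and returns the solution of (QP).

**Proof:** Suppose that it generates an infinite sequence

$$x^{k+1}=x^k+\lambda_kd^k,\qquad d^k=x^{(I_k)}-x^k.$$

We may discard finitely many iterations whenever convenient. In particular, we may assume that $\alpha$ is constant, and we write $P(x)$ for $P(x,\alpha)$. By Lemmas 3.2 and 3.3, $P(x^k)$ is strictly decreasing. As $P$ is coercive, $\{x^k\}$ is bounded and $P(x^k)$ has a finite limit $P^*$.

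*(a) For all large $k$ we have $\lambda_k<1$, and $I_k=J(x^k)$ whenever $x^k$ is feasible.*

For large $k$, the interval $(P^*,P(x^k)]$ contains none of the finitely many numbers $P(x^{(I)})$. Then $x^k$ is none of the points $x^{(I)}$. The line-search gives $P(x^{(I_k)})\ge P(x^{k+1})>P^*$, and therefore

$$P(x^{(I_k)})>P(x^k).$$

By convexity, $P\le P(x^k)$ on the segment from $x^k$ to $x^{k+1}$. This segment therefore misses $x^{(I_k)}$, so $\lambda_k<1$. If $x^k$ is feasible and $J=J(x^k)$, then $x^k\ne x^{(J)}$ and

$$P(x^{(I_k)})>P(x^k)=f(x^k)\ge f(x^{(J)}).$$

A set $I_k\ne J$ with this property would have been reset in Step 2. Hence $I_k=J$.

*(b) For all large $k$ the set $I_k$ is consistent.*

Otherwise $I_k$ equals a fixed inconsistent set $I$ along a subsequence on which $x^k$ converges, say to $x^*$. Admissibility of $I$ and inequality (2.2) both pass to the limit. Also $v(x^*)=\|A_Ix^*-b_I\|>0$, because $I$ is inconsistent. By Lemma 3.2 there is a $t>0$ with

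$$P\big(x^*+t(x^{(I)}-x^*)\big)<P(x^*)=P^*.$$

For large $k$ in the subsequence, continuity now gives $P(x^{k+1})\le P(x^k+td^k)<P^*$, which is impossible.

*(c) For some $k$, the vector $d^k$ is a descent direction at $x^{k+1}$.*

We may assume that (a) and (b) hold for all $k$. With $I=I_k$ we then have $1-\lambda_k>0$ and

$$x^{(I)}-x^{k+1}=(1-\lambda_k)d^k,\qquad A_Ix^{k+1}-b_I=(1-\lambda_k)(A_Ix^k-b_I). \tag{4.1}$$

The residuals indexed by $I_k$ keep their signs, so

$$J_+(x^k)\subseteq J_+(x^{k+1}),\qquad I_k\subseteq J(x^{k+1}).$$

By the first inclusion, we may assume that $J_+(x^k)$ is the same set for all $k$.

If this set is nonempty, then $x^{k+1}$ is infeasible and $I_k$ is admissible at $x^{k+1}$. Inequality (2.2) for $I_k$ still holds there, since by (4.1) both sides have been multiplied by $1-\lambda_k$. By Lemma 3.2, $(1-\lambda_k)d^k$ is a descent direction at $x^{k+1}$.

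If the set is empty, then all iterates are feasible, and (a) gives $I_k\subseteq J(x^{k+1})=I_{k+1}$. Hence $I_{k+1}=I_k$ for some $k$. By Lemma 3.3, $d^{k+1}=(1-\lambda_k)d^k$ is a descent direction at $x^{k+1}$.

This proves (c), which contradicts the fact that $x^{k+1}$ minimizes $P$ on the ray from $x^k$ along $d^k$. So the method stops, and the point it returns solves (QP). ∎

**Remark 4.2:** Linear independence was used only in the case $I\ne J$ of Lemma 3.3. If $x\neq x^{(J)}$ in that case, Step 2 already guarantees descent, because $P(x^{(I)},\alpha)\le f(x^{(J)})<f(x)$. The theorem therefore remains true for a feasible, strictly convex program whose active gradients are independent merely at the finitely many feasible points satisfying $x=x^{(J(x))}$.
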